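# Constant-Depth Causal Attention, Rounded or Saturated, Cannot Replace Recurrent State

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention gives a network exponentially many configurations. We ask whether this memory can stand in for recurrent state, and prove without complexity assumptions that it cannot when the attention is causal and shallow. The witness is a real-time queue automaton. Take any stack of finite-state recurrent layers, with $S$ bits of state in total, and $L$ causal attention layers with $B$-bit summaries. To track a queue of $s$ bits, it needs $(S+1)\cdot O(BL^3)^{L+3}>s$. For saturated causal attention in exact real arithmetic, with semialgebraic feedforward maps and linear recurrences allowed, we prove a size bound of $n^{2^{-O(L)}}$ on inputs of length $n$. It follows that a fixed ReLU recurrent network, a fixed tanh Elman network and a fixed LSTM, all run without rounding, each accept a language beyond every constant-depth network of either kind with size $n^{o(1)}$. The results do not cover unmasked attention or unrounded softmax.

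## 1 Introduction

Causal attention has largely displaced recurrence in language modeling. One explanation is memory. A recurrent network must compress a prefix into one vector, whereas attention keeps a vector for every token. It is natural to ask whether any computational power is lost in this exchange.

Merrill (2019) approaches such comparisons through *saturation*, which scales the weights of a network until it behaves like an automaton, and *state complexity*, which counts the configurations of that automaton. Saturated simple recurrent networks (SRNs) have constant state complexity, and saturated LSTMs have polynomial state complexity. Attention and differentiable stacks both reach $2^{\Theta(n)}$, although the summary that attention returns has far fewer configurations. That analysis leaves open how much of attention's memory can be used as the state of a computation.

Later work compares the architectures through circuit complexity. Saturated and log-precision transformers lie in $\mathsf{TC}^0$ under suitable number formats (Merrill et al., 2022; Merrill and Sabharwal, 2023), while nonlinear recurrent networks solve $\mathsf L$-complete and $\mathsf P$-complete problems (Merrill et al., 2026). These separations depend on open conjectures. Unconditional limitations are known for unique hard attention (Hahn, 2020), for constant precision (Li and Cotterell, 2025), and for one layer (Bhattamishra et al., 2024; Kozachinskiy, 2024). For several layers over the reals, Dooley et al. (2026) bound the VC dimension.

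The closest work is by Chen et al. (2024). They show unconditionally that an $L$-layer finite-precision causal transformer needs width times precision at least $n^{2^{-4L}}$ for a composition task. Ye et al. (2026) extend this to hybrids with finite-precision recurrent layers. That task depends on $L$, and it is itself hard for recurrent networks with small state.

We give lower bounds for single languages that fixed recurrent networks accept in real time (Section 3). The first bound (Section 4) is an inequality between state complexities. With polylogarithmic summaries, a constant number of causal attention layers reduces the recurrent memory needed for a queue by at most a polylogarithmic factor. If the recurrent state is also polylogarithmic, then $\Omega(\log n/\log\log n)$ attention layers are required.

The second bound (Section 5) removes rounding from saturated attention, so that both sides of the comparison compute with exact real numbers. To our knowledge, these are the first unconditional separations of a fixed recurrent network from causal transformers of every constant depth, either with log-precision softmax or with exact saturated attention.

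## 2 Introducing Layered Networks

We fix an input length $n$. A layered network starts from arbitrary embeddings $h_t=e_t(x_t)$, applies a sequence of layers, and decides acceptance from the final $h_n$. All maps are total and may depend on $n$ and $t$, so positional encodings are unrestricted. Logarithms have base 2.

**Definition 2.1 (Recurrent layer).** A recurrent layer has a finite state set $Q$ and an initial state. It computes
$$c_t=\delta_t(c_{t-1},h_t)\in Q,\qquad h'_t=\phi_t(h_t,c_t),$$
or the mirror image of this from right to left. It uses $\lceil\log|Q|\rceil$ bits.

This includes saturated SRNs, GRUs and LSTMs with 0/1-valued gates, as well as every finite-precision recurrence. A saturated LSTM uses $O(\log n)$ bits per cell. Taking $|Q|=1$ gives a feedforward layer.

**Definition 2.2 (Rounded attention layer).** An attention layer with $B$-bit summaries has a semigroup $(M,\oplus)$ with $|M|\le 2^B$, and maps $g_{t,i}$ into $M$. It computes
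$$a_t=g_{t,1}(h_t,h_1)\oplus\cdots\oplus g_{t,t}(h_t,h_t),\qquad h'_t=\phi_t(h_t,a_t).$$

As an illustration, consider $H$ softmax heads with values of dimension $d$. Round each term of each numerator and denominator to a $p$-bit fixed-point number, and add the terms without further rounding. This fits the definition with $B=O(Hd(p+\log n))$. An implementation that first subtracts the maximum score counts as two layers. Saturated attention with $p$-bit scores and values also fits, since it can keep the maximum score, the sum of the values attaining it, and their number.

**Definition 2.3 (Rounded network).** A rounded $(L,B,S)$-network consists of $L\ge1$ attention layers with $B$-bit summaries, where $B\ge1$, and any number of recurrent layers using at most $S$ bits in total. The layers may come in any order.

The token states, the key dimension and the feedforward maps of a rounded network are unrestricted. Once summaries are real numbers, some restriction is necessary, because one real number can encode the whole input.

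**Definition 2.4 (Algebraic complexity).** A subset of $\mathbb R^D$ has complexity at most $C$ if $D\le C$ and it is a Boolean combination of at most $2^C$ polynomial inequalities of degree at most $2^C$. The coefficients are arbitrary reals. The complexity of a map is that of its graph.

A ReLU network with $W$ units and layer normalization has complexity $W^{O(1)}$. The exponential function has no finite complexity.

**Definition 2.5 (Exact network).** An exact network of size $B\ge\max(2,\log n)$ has at most $B$ layers, and its token states are real vectors of dimension at most $B$. Its recurrent layers have integer states and use at most $B$ bits each. Its other $L\ge1$ layers are *global*. A global layer computes $h'_t=\phi_t(h_t,a_t)$, where $a_t$ lists the outputs of at most $B$ heads of two kinds:

1. A *saturated attention head* averages the values $v_i$ over the positions $i\le t$ that maximize $q_t\cdot k_i$.
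2. A *linear recurrent head* returns the matrix product $M_tM_{t-1}\cdots M_1$.

Here $q_t,k_t,v_t,M_t$ consist of designated coordinates of $h_t$. All maps $\delta_t,\phi_t$ and the acceptance decision have complexity at most $B$.

Thus a fixed saturated causal transformer with ReLU feedforward layers is an exact network of size $O(\log n)$. Inserting fixed saturated LSTM layers keeps the size polylogarithmic.

## 3 Recurrent Neural Networks

### 3.1 Queue Automata

**Definition 3.1 (Queue language).** A machine holds an initially empty queue of bits and an accumulator bit that is initially 1. It reads four symbols:

- $\mathtt 0$ moves the front bit to the back.
- $\mathtt 1$ does the same and adds that bit to the accumulator modulo 2.
- $\mathtt d$ deletes the front bit.
- $\mathtt e$ appends the accumulator to the queue and resets it to 1.

On an empty queue, $\mathtt 0$, $\mathtt 1$ and $\mathtt d$ do nothing. The language $\mathrm{QUEUE}$ contains the strings that leave the accumulator at 1.

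**Theorem 3.1 (Queue acceptors).** *Each of the following accepts $\mathrm{QUEUE}$ in real time:*

1. *a ReLU SRN with 120 units and rational weights, run without rounding;*
2. *an SRN controlling the neural queue of Grefenstette et al. (2015), in the saturated limit;*
3. *a recurrence with $O(\log n)$ bits of state that can query one saturated attention head over keys and values it wrote at earlier steps.*

*Proof.* (1) We adapt the base-4 encoding of Siegelmann and Sontag (1995). Represent a queue $\beta_1\cdots\beta_l$ by $q=\sum_i(2\beta_i+1)4^{-i}$ and $\rho=4^{-l}$, and let $a$ be the accumulator. According as the queue is empty, begins with 0, or begins with 1, we have $q=0$, $q\in[\frac14,\frac12)$, or $q\in[\frac34,1)$.

Deleting $\beta$ sends $(q,\rho)$ to $(4q-2\beta-1,4\rho)$. Appending $\beta$ sends it to $(q+(2\beta+1)\rho/4,\rho/4)$. So the update is affine once the symbol, the accumulator and the front are known.

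For a symbol $\sigma$, a bit $a'$ and $\theta\in\{0,\frac14,\frac34\}$, put
$$g=4(q-\theta)-5\cdot\mathbb 1[x_t\ne\sigma]-5\cdot\mathbb 1[a\ne a'].$$
This is affine in the state and the one-hot input. It is nonnegative if $x_t=\sigma$, $a=a'$ and $q\ge\theta$, and is at most $-1$ otherwise. For $y\in\{q,\rho,a,1\}$, it follows that
$$\mathrm{ReLU}(g+y)-\mathrm{ReLU}(g)=y\cdot\mathbb 1[g\ge0].$$
The next state minus the initial state is a linear combination of these products. This requires $4\cdot2\cdot3\cdot5=120$ units.

(2) Store $\beta$ as $(1,(-1)^\beta)$. The read vector then takes three affinely independent values, with zero indicating an empty queue. Use one controller unit for each triple of symbol, accumulator and front, and one unit that is always on. The accumulator is an affine function of the previous hidden vector, including the initial zero vector. Hence each triple is a linear threshold condition.

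The pop strength, push strength, pushed vector and decision are threshold functions of the current units. Choose the thresholds so that no preactivation vanishes. The queue operations are continuous, so induction on $t$ shows that scaling up the weights gives the discrete computation.

(3) Keep the accumulator, the number of appended bits, and the number $o$ of removed bits. The step appending the $i$th bit writes it with key $(i,-i^2)$. Other steps write key $(0,0)$. If the queue is nonempty, the query $(2(o+1),1)$ has its unique maximum at $i=o+1$. ∎

The third acceptor has the same components as a layered network, but connects them in a loop. Our lower bounds show that a constant-depth stack cannot imitate this loop.

### 3.2 Parity Trees

A queue naturally evaluates expressions level by level (Feller and Ercegovac, 1981). Our hard inputs are expressions of this kind.

**Definition 3.2 (Parity tree).** A *shape* consists of $k\ge3$ and integers $N_0,\dots,N_k$, where $N_k=1$ and each $N_{j-1}/N_j$ is an integer at least 2. Level $j$ has $N_j$ nodes, each with $N_{j-1}/N_j$ consecutive children in level $j-1$. Every node holds $b=\lceil\log 12k\rceil$ bits.

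An *instance* is a list of block-diagonal matrices $A_1,\dots,A_k$ over $\mathbb F_2$. The matrix $A_j$ has one block for each node of level $j$, mapping the bits of its children to its own bits. We set
$$y_0=\mathbf 1,\qquad y_j=A_jy_{j-1}+\mathbf 1\in(\mathbb F_2^b)^{N_j}.$$
The instance is *positive* if the first bit of $y_k$ is 0.

**Definition 3.3 (Expressing parity trees).** A language expresses parity trees if there is an integer $a$ with the following property. For every shape and every $n\ge(bN_0)^a$, the instances can be encoded as strings $w_0w_1\cdots w_{k+1}$ of length $n$, with nonempty blocks, such that:

1. $w_0$ and $w_{k+1}$ do not depend on the instance;
2. for $1\le j\le k$, the block $w_j$ depends only on $A_j$;
3. for $1\le j\le k+1$, the length $m_j=|w_j|$ does not depend on the instance and is at most $(bN_{j-1})^a$;
4. the string is in the language exactly when the instance is positive.

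**Lemma 3.1 (Queue encoding).** *$\mathrm{QUEUE}$ expresses parity trees, with $m_j\le4b^2N_{j-1}$ and $m_{k+1}=1$. The encoding exists for all $n\ge10b^2N_0$, and its queue never exceeds $10b^2N_0$ bits.*

*Proof.* The block $w_0$ consists of padding symbols $\mathtt d$ followed by $\mathtt e^{bN_0}$, and leaves $y_0$ in the queue.

Suppose the queue holds $y_{j-1}$ and the accumulator is 1. The queue has one group of $g=bN_{j-1}/N_j$ bits for each node of level $j$. We make passes $p=0,\dots,b-1$. At the start of pass $p$, every group is followed by $p$ new bits. For each group in turn, write row $p+1$ of its matrix as a string over $\{\mathtt0,\mathtt1\}$, followed by $\mathtt0^p\mathtt e$. This moves the group and its new bits to the back and appends the next output bit.

A last pass writes $\mathtt d^g\mathtt0^b$ for each group, leaving $y_j$. The number of symbols per group is at most $(b+1)(g+b)\le4bg$.

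Finally, $w_{k+1}=\mathtt1$ leaves the accumulator at 1 exactly for positive instances. There are at most $bN_0+8b^2N_0+1\le10b^2N_0$ symbols outside the padding. ∎

### 3.3 Simple Recurrent Networks and LSTMs

The smooth architectures can also evaluate these expressions. We say that a network with finite weights accepts a string when a fixed affine function of its last hidden vector is positive.

**Theorem 3.2 (SRN and LSTM witnesses).** *There are a tanh SRN and a standard LSTM, each with one layer and fixed finite real weights, whose languages express parity trees when the networks are run without rounding. On the encoded strings, their outputs are bounded away from zero.*

Appendix A gives the construction. It stores data near zero, where the activations are almost linear, and lets the input set the precision of each step.

## 4 Attention

A recurrent layer with $s+2$ bits can track a queue of at most $s$ bits. Shallow attention with short summaries saves very little of this memory.

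**Theorem 4.1 (State complexity tradeoff).** *There is an absolute constant $C$ with the following property. Suppose*
$$n\ge s\ge(S+1)(CBL^3)^{L+3}.$$
*Then there is a distribution on strings of length $n$, with queues of at most $s$ bits, on which every rounded $(L,B,S)$-network decides $\mathrm{QUEUE}$ correctly with probability at most $\frac12+2^{-16B}$.*

**Corollary 4.1.1 (Memory and depth).** *Suppose rounded networks with polylogarithmic $B$ decide $\mathrm{QUEUE}$. If $L$ is constant, then $S\ge n/\log^{O(1)}n$. If $S$ is polylogarithmic, then $L=\Omega(\log n/\log\log n)$.*

On the hard strings, the ReLU network of Theorem 3.1 needs only $O(s)$ bits of precision. Against a given constant-depth family with polylogarithmic $B$ and $S$, polylogarithmic precision therefore suffices, with an exponent that depends on the family.

We take from Chen et al. (2024) the use of shrinking blocks that query earlier blocks. Our induction uses the Cauchy–Schwarz method of Babai et al. (1992). It yields correlations so small that we can afford to guess every recurrent state at the block boundaries.

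### 4.1 Probes

Fix a network and an encoding of parity trees with $k=L+2$. Choose the instance uniformly at random, and write $W_j=w_0\cdots w_j$.

A *guess* $\gamma$ assigns a state to every recurrent layer at each of the $k+1$ block boundaries. There are at most $2^{S(k+1)}$ guesses. In the *$\gamma$-run*, each recurrence restarts from the guessed state whenever it crosses a boundary. Attention is unchanged. A block is *consistent* if every recurrence that leaves it through a boundary does so in the guessed state.

For each input, exactly one guess makes all blocks consistent, and its run is the true run. This follows by induction over the layers and, within a recurrent layer, over the blocks in the direction of the recurrence. For fixed $\gamma$, the states of block $j$ depend only on $W_j$, even when there are right-to-left layers.

Fix $\gamma$. For $\ell\le L$, a *round-$\ell$ query* is a pair $(t,h)$, where $t$ lies after the blocks being queried. The *reply* of a block is the $\oplus$-product of $g_{t,i}(h,h_i)$ over its positions $i$, computed in the $\ell$th attention layer. In round $L+1$, the reply is the block's consistency bit, and $\oplus$ is multiplication. The reply of $W_j$ is the product of the replies of its blocks, in order.

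Only the following property of these replies is needed.

> $(*)$ The round-$\ell$ replies of block $j$ are determined by $w_j$ and by the replies of $W_{j-1}$ to $m_j$ queries in each earlier round. These queries are the block's own states, so they are determined by $w_j$ and the preceding replies.

**Definition 4.1 (Probe).** A probe of order $\ell$ and size $K$ asks a prefix $K$ queries in each of rounds $1,\dots,\ell$. Queries may depend on replies from earlier rounds. It then outputs a number in $[-1,1]$. A probe of order 0 is a constant.

Let $P_\gamma$ be the $\pm1$ decision of the $\gamma$-run if all blocks are consistent, and 0 otherwise. The last block is fixed, so $P_\gamma$ is a probe on $W_k$ of order $k-1$ and size $m_{k+1}$. Moreover,
$$\text{the decision of the network}=\sum_\gamma P_\gamma(W_k).\tag{1}$$

### 4.2 Removing a Layer

For $\alpha\in(\mathbb F_2^b)^{N_j}$, write $\chi_\alpha(y)=(-1)^{\alpha\cdot y}$. Call $\alpha$ *heavy* if it is nonzero at a fraction at least $(1-\frac1{2k})^{k-j}$ of the nodes. This fraction is at least $\frac12$. The correct decision is $\chi_\alpha(y_k)$ for a heavy $\alpha$.

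**Lemma 4.1 (Heavy parities stay heavy).** *Let $\alpha$ be heavy at level $j$, and let $A,A'$ be independent uniform choices of $A_j$. Then $\alpha'=(A+A')^\top\alpha$ is heavy at level $j-1$, except with probability at most $2^{-N_{j-1}/(4k)}$.*

*Proof.* The nodes where $\alpha$ is nonzero have $U\ge N_{j-1}/2$ children in total. At these children, the components of $\alpha'$ are independent and uniform in $\mathbb F_2^b$. If $\alpha'$ is not heavy, at least $z=\lceil U/(2k)\rceil$ of them vanish. This has probability at most
$$\binom Uz2^{-bz}\le\left(2ek\,2^{-b}\right)^z\le2^{-z}.\qquad∎$$

Let $\beta_j(K)$ be the supremum of $|\mathbb E[\chi_\alpha(y_j)P(W_j)]|$ over heavy $\alpha$ and probes $P$ of order $j-1$ and size $K$. Since $y_1$ is uniform, $\beta_1(K)=0$.

**Lemma 4.2 (Rounded layer removal).** *For $2\le j\le k$,*
$$\beta_j(K)^2\le2^{BKk}\left(\beta_{j-1}(2K+2m_j)+2^{-N_{j-1}/(4k)}\right).$$

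*Proof.* Fix a heavy $\alpha$ and a probe $P$ of order $\ell=j-1$. Write $X=W_{j-1}$, $A=A_j$ and $\chi=\chi_\alpha(y_j)$. Let $u(X,A)$ list the replies that $P$ receives before round $\ell$, followed by the replies of *block $j$ alone* to its round-$\ell$ queries. There are at most $2^{BKk}$ possible lists.

For fixed $X$, the list determines the output of $P$. Indeed, it determines the last queries, and $X$ supplies the missing part of their replies. Cauchy–Schwarz gives
$$\begin{aligned}|\mathbb E[\chi P]|^2&\le\Big(\mathbb E_X\sum_\omega\big|\mathbb E_A\big[\chi\,\mathbb 1[u=\omega]\big]\big|\Big)^2\\&\le2^{BKk}\,\mathbb E_X\sum_\omega\big(\mathbb E_A\big[\chi\,\mathbb 1[u=\omega]\big]\big)^2\\&=2^{BKk}\,\mathbb E_{A,A'}\,\mathbb E_X\big[\chi_{\alpha'}(y_{j-1})\,\mathbb 1[u(X,A)=u(X,A')]\big],\end{aligned}$$
where $\alpha'=(A+A')^\top\alpha$.

For fixed $A$, the list can be computed with only $\ell-1$ rounds of access to $X$. In each round, ask both the queries of $P$ and those of block $j$. By $(*)$, this supplies the replies of block $j$ through round $\ell$. Running the simulation for $A$ and $A'$ together shows that the last indicator is a probe of order $\ell-1$ and size $2K+2m_j$. Lemma 4.1 bounds the contribution of the pairs for which $\alpha'$ is not heavy. ∎

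*Proof of Theorem 4.1.* Put
$$D=16b^2Bk,\qquad r=16kD,\qquad T_j=(S+1)r^{k-j},\qquad K_j=16b^2T_j.$$
Use the encoding of Lemma 3.1 with $N_j=T_j$ for $j<k$. Then $2K_j+2m_j\le K_{j-1}$.

We claim that $\beta_j(K_j)\le2^{-DT_j}$ for every guess $\gamma$. This holds for $j=1$. For $j\ge2$, we have $N_{j-1}/(4k)=4DT_j\le DT_{j-1}$, so Lemma 4.2 gives
$$\beta_j(K_j)^2\le2^{DT_j}\cdot2\cdot2^{-4DT_j}\le2^{-2DT_j}.$$
By (1), the correlation of the network with the correct decision is at most
$$2^{S(k+1)}2^{-D(S+1)}\le2^{-D}\le2^{-16B}.$$
Finally, $10b^2N_0\le(S+1)r^{L+3}$ and $r=O(BL^3)$. So the encoding meets the bounds on length and queue size. ∎

The depth requirement is nearly exact on this distribution, since $L+2$ attention layers with one-bit summaries suffice. In layer $j$, each position of block $j+1$ that reads a bit of $y_j$ computes it by summing over the corresponding row in block $j$.

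## 5 Exact Saturated Attention

**Theorem 5.1 (General lower bound).** *Let a language express parity trees. There is a constant $c$, depending only on the language, such that any network deciding it on all strings of length $n$ obeys the following bounds:*

1. *A rounded $(L,B,S)$-network has $L+B+S\ge n^{2^{-cL}}$.*
2. *An exact network with $L$ global layers has size $B\ge n^{2^{-cL}}$.*

Lemma 4.2 compares two blocks that produce the same replies. With real replies, no such pair need exist. Appendix B replaces equality by membership in a common region. The region must be adapted to the prefix, and it must be computable without the prefix's last round of replies. We obtain it by learning from the replies that a few independently sampled blocks produce.

Combining Theorem 5.1 with Section 3 gives the separation.

**Corollary 5.1.1 (Recurrence beyond attention).** *There are a fixed ReLU SRN, a fixed tanh SRN and a fixed LSTM, run in real time without rounding, whose languages are decided by neither of the following:*

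1. *rounded networks with constant $L$ and $B+S=n^{o(1)}$;*
2. *exact networks with constant $L$ and size $n^{o(1)}$.*

*In particular, no fixed causal transformer decides any of these languages, either with $O(\log n)$-bit softmax as in Section 2, or with exact saturated attention, ReLU feedforward layers and layer normalization.*

## 6 Conclusion

A queue and an attention layer both have exponential state complexity, but they are not interchangeable. A recurrent machine can rewrite a long state many times as it reads. On our hard inputs, layered causal attention with short summaries needs about one layer for each rewriting. Interleaving a constant number of fixed saturated LSTMs does not remove the obstacle, and neither does exact arithmetic in saturated attention.

Several cases remain open. The proofs need the causal mask, and they do not handle unrounded softmax. Also, our LSTM witness has finite weights and uses more than logarithmic precision. We do not determine whether a *saturated* LSTM can accept a language beyond constant-depth log-precision transformers. That would need a different argument, since ours lets the transformer contain such an LSTM.

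## References

L. Babai, N. Nisan, and M. Szegedy. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 45(2).

S. Basu, R. Pollack, and M.-F. Roy. 1996. On the combinatorial and algebraic complexity of quantifier elimination. *JACM*, 43(6).

S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade. 2024. Separations in the representational capabilities of transformers and recurrent architectures. *NeurIPS*.

L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. 2026. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

M. Feller and M. D. Ercegovac. 1981. Queue machines: An organization for parallel computation. *CONPAR*.

Y. Freund. 1995. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2).

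E. Grefenstette, K. M. Hermann, M. Suleyman, and P. Blunsom. 2015. Learning to transduce with unbounded memory. *NeurIPS*.

M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

S. Kakade and A. Kalai. 2005. From batch to transductive online learning. *NeurIPS*.

J. Kilian and H. T. Siegelmann. 1996. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128(1).

P. Koiran and E. D. Sontag. 1998. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1).

A. Kozachinskiy. 2024. Lower bounds on transformers with infinite precision. arXiv preprint.

J. Li and R. Cotterell. 2025. Characterizing the expressivity of fixed-precision transformer language models. *NeurIPS*.

N. Littlestone. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2(4).

W. Merrill. 2019. Sequential neural networks as automata. arXiv:1906.01615.

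W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. 2026. Why are linear RNNs more parallelizable? arXiv:2603.03612.

W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11.

W. Merrill, A. Sabharwal, and N. A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL*, 10.

R. Pollack and M.-F. Roy. 1993. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316.

J. Renegar. 1992. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*, 13(3).

H. T. Siegelmann and E. D. Sontag. 1995. On the computational power of neural nets. *JCSS*, 50(1).

H. E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133.

X. Ye, X. He, C. Liao, C. Wu, and P. Lu. 2026. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.

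## A SRN and LSTM Lemmas

Approximating linear units by sigmoids at a small scale is a standard device (Koiran and Sontag, 1998). Kilian and Siegelmann (1996) obtain universal computation with fixed sigmoidal weights, but their exponential slowdown is too large for Definition 3.3. Our task is easier because the input can supply the schedule.

Put $\theta=\tanh1$ and
$$\tau(y)=\frac{2\tanh y-\tanh(y+1)-\tanh(y-1)}{2\theta^2}=\frac{\tanh y\,(1-\tanh^2y)}{1-\theta^2\tanh^2y}.$$
This function is odd, analytic and Lipschitz. It satisfies $|\tau(y)|\le|y|$ and $\tau(y)=y-(\frac43-\theta^2)y^3+O(y^5)$.

**Lemma A.1 (Symbol-dependent updates).** *Given a matrix $M_\sigma$ and a vector $d_\sigma$ for each symbol $\sigma$, there is a tanh SRN with a linear readout $z_t=Vh_t$ such that $z_0=0$ and*
$$z_t=M_{x_t}\tau(z_{t-1})+d_{x_t}.$$

*Proof.* Let $\iota=\mathbb 1[x_t=\sigma]$. For each coordinate $y$ of $z_{t-1}$,
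$$2\tanh y-\tanh(y+\iota)-\tanh(y-\iota)=2\theta^2\iota\,\tau(y),\qquad\tanh\iota=\theta\iota.$$
Use these tanh terms, for all $\sigma$ and $y$, as hidden units. Their preactivations are linear in $h_{t-1}$ and the input, and $z_t$ is a linear combination of them. ∎

Fix $\eta>0$ such that $\tau$ is strictly increasing and strictly concave on $[0,\eta]$. We use two iterations.

*Latching.* Let $\lambda(y)=\eta\tau(y)/\tau(\eta)$. It fixes $0$ and $\eta$, and $\lambda(\eta/2)>\eta/2$. By concavity, on $[0,\eta/2]$ it multiplies $y$ by at least a constant greater than 1. On $[\eta/2,\eta]$ it multiplies $\eta-y$ by at most a constant less than 1. Thus $O(p)$ iterations bring any $y$ with $2^{-p}\le|y|\le\eta$ within $2^{-p}$ of $\eta\operatorname{sgn}y$.

*Halving.* The map $\tau/2$ is $\frac12$-Lipschitz on $[-\eta,\eta]$. Its iterates $\eta_i$ from $\eta_0=\eta$ satisfy $0<\eta_i\le2^{-i}\eta$ and
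$$2^p\eta_p=\eta\prod_{i<p}\frac{\tau(\eta_i)}{\eta_i}.$$
The factors are positive and equal to $1-O(4^{-i})$. Hence $\eta_p=\kappa2^{-p}(1+O(4^{-p}))$ for a constant $\kappa>0$.

A *sign program* acts on a fixed number of real registers, initially zero. It is a sequence of instructions of the forms
$$r:=0,\quad r:=1,\quad r:=r\pm r',\quad r:=r/2,\quad r:=\operatorname{sgn}r,$$
where $r'=r$ is allowed, together with idle instructions. We require that all values lie in $[-8,8]$ and that every argument of $\operatorname{sgn}$ has magnitude at least $\frac16$.

**Lemma A.2 (Running sign programs).** *For each number of registers, there are a tanh SRN and a constant $\kappa'>0$ with the following property. Every sign program $I_1,\dots,I_T$ has an encoding $g_1\cdots g_T$ after which $z/\kappa'$ is within $\frac12$ of the final register values in every coordinate. The string $g_i$ depends only on $I_i$ and $T-i$. Its length depends only on $T-i$ and is $O(T-i+1)$.*

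*Proof.* Apply Lemma A.1 with the following symbols. Each linear instruction, with matrix $M$, has a symbol performing $z\mapsto M\tau(z)$. The symbols *hold*, *double* and *reset* use $M=I$, $2I$ and $0$. For each register, one symbol sets it to $\eta$ and another applies $\lambda$ to it. Both apply $\tau$ to the other registers.

Let $\varepsilon_i=2^{-C(T-i+1)}$ for a large integer constant $C$. We maintain that, after $g_i$, the vector $z/(\kappa\varepsilon_i)$ is within $\varepsilon_i$ of the true register values. This holds for $i=0$. All errors below are measured after dividing by the current scale, and the implicit constants in error bounds do not depend on $C$.

Write $\varepsilon=\varepsilon_{i-1}=2^{-p}$. A linear instruction uses its own symbol. It at most doubles the old error and adds $O(\varepsilon^2)$.

To execute $r:=1$, set $z_r$ to $\eta$ and halve it $p$ times. For $r:=\operatorname{sgn}r$, the invariant gives $\varepsilon^2\le|z_r|\le\eta$ with the correct sign, provided $C$ is large. Latch for $O(p)$ steps to come within $\varepsilon^2$ of $\pm\eta$, and then halve $p$ times. In both cases, the new error in $r$ is $O(\varepsilon^2)$.

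Pad with *hold* so that every instruction takes the same number $O(p)$ of symbols. Holding a register for this long adds error $O(p\varepsilon^2)$. Finally, apply *double* $C$ times to reach scale $\varepsilon_i$. The errors from doubling form a geometric sum bounded by $O(\varepsilon_i^2)$. The total error is at most
$$2\varepsilon+O(p\varepsilon^2)+O(\varepsilon_i^2)=O(2^{-C}\varepsilon_i)\le\varepsilon_i.$$
The claim follows with $\kappa'=\kappa2^{-C}$. ∎

*Proof of Theorem 3.2.* We compile the strings of Lemma 3.1, without their padding, into sign programs. Represent a bit $\beta$ by $(-1)^\beta$, and a queue of signs $\xi_1,\dots,\xi_l$ by $q=\sum_i\xi_i4^{-i}$. The program first sets an accumulator register to $-1$.

A nonempty queue has $|q|\ge\frac16$ and front $\xi=\operatorname{sgn}q$. Deletion is $q:=4q-\xi$. To append a sign, copy it to a scratch register, halve it $2(l+1)$ times, and add it to $q$. Addition modulo 2 becomes multiplication of signs, which is given by
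$$\xi\xi'=2\operatorname{sgn}(\xi+\xi'-1)-\xi-\xi'+1.$$
So each queue symbol takes $O(l+1)$ instructions on a fixed number of registers. We pad with idle instructions so that this count depends only on $l$.

The queue length at each position does not depend on the instance. Hence the instructions for block $j$ depend only on $A_j$, and their number does not depend on the instance. For $j\ge1$, blocks $j,\dots,k+1$ contain $(bN_{j-1})^{O(1)}$ instructions in total. Lemma A.2 therefore gives blocks of the required lengths. We pad to length $n$ with initial *reset* symbols, and accept when the accumulator register is negative. The margin is at least $\kappa'/2$.

For the LSTM, set all input and forget gates to $\frac12$ and all candidate values to $\theta$. Then $c_t=(1-2^{-t})\theta$. Let $\zeta=\tanh\theta$ and $\hat h_t=2h_t/\zeta-1$. Give the output gates preactivation $2p_t$, where $p_t$ is the SRN preactivation computed from $\hat h_{t-1}$ and $x_t$. The logistic function at $2p$ equals $(1+\tanh p)/2$, so
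$$\hat h_t=\tanh p_t+O(2^{-t}).$$
Thus $V\hat h_t$ follows the recurrence of Lemma A.1 with error $O(2^{-t})$ at step $t$. After $n_0$ resets, it is $O(2^{-n_0})$. The updates are Lipschitz, so after $n_1$ further symbols it differs from the SRN state by at most $2^{O(n_1)-n_0}$. Choose the exponent $a$ large enough that the padding is always a sufficiently large multiple of the remaining length. The difference is then below $\kappa'/4$. ∎

## B Exact Attention Lemmas

We use two results from real algebraic geometry. Both allow arbitrary real coefficients. Take $s,d\ge2$.

1. *Quantifier elimination* (Renegar, 1992; Basu et al., 1996). An existential formula with $v$ quantified variables, $w$ free variables and $s$ polynomials of degree at most $d$ is equivalent to a quantifier-free formula with $(sd)^{O(vw)}$ polynomials of degree $(sd)^{O(v)}$.
2. *Sign patterns* (Warren, 1968; Pollack and Roy, 1993). A list of $s$ polynomials of degree at most $d$ in $v$ variables realizes at most $(O(sd))^v$ sign patterns.

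By the first result, an existential formula with at most $C$ variables, built from at most $2^C$ sets of complexity at most $C$, defines a set of complexity $C^{O(1)}$. In particular, a computation composed of at most $C$ maps of complexity at most $C$ has complexity $C^{O(1)}$.

### B.1 Learning a Region from Samples

The complexity of a family of sets $R_\theta\subseteq\mathbb R^D$, indexed by real vectors $\theta$, is that of $\{(u,\theta):u\in R_\theta\}$. The next lemma combines transductive halving (Littlestone, 1988; Kakade and Kalai, 2005) with boosting (Freund, 1995). It achieves exponentially small error from few samples, at the price of a small probability of success.

**Lemma B.1 (Sampled regions).** *Let a family $R_\theta$ have complexity at most $C\ge2$, and let $E\ge1$ be an integer. There are $q,F\le(CE)^{O(1)}$ and a random map $\Psi:(\mathbb R^D)^{q+1}\to\{0,1\}$, always of complexity at most $F$, with the following property. Fix any $\theta$ and any finitely supported distribution $\mu$. With probability at least $2^{-F}$ over independent $\Psi$ and $u_1,\dots,u_q\sim\mu$,*
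$$\Pr_{u\sim\mu}\big[\Psi(u;u_1,\dots,u_q)\ne\mathbb 1[u\in R_\theta]\big]\le2^{-E}.$$

*Proof.* By the sign pattern bound, the family induces at most $2^{O(C(C+\log p))}$ labelings of any $p$ points. Choose $p=C^{O(1)}$ so that this is at most $2^{p/8}$.

A *rule* consists of an index $i\le p$ and $i-1$ bits. Given $p$ points, it considers their induced labelings that begin with those bits. It predicts the majority label of the $i$th point, or 0 in a tie. There are fewer than $2^p$ rules. Each has complexity $C^{O(1)}$, because it is a Boolean combination of the $2^p$ existential statements that a given labeling occurs.

Run through $i=1,\dots,p$, always supplying the true earlier labels. Each mistake at least halves the number of remaining labelings, and the true labeling always remains. So there are at most $p/8$ mistakes. For points drawn independently from any distribution $\nu$, some index $i$ therefore has error probability at most $\frac18$. By Markov's inequality, with probability at least $\frac12$ over the other $p-1$ points, the rule with the true labels has $\nu$-error at most $\frac14$ as a function of the $i$th point.

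Now take $T=6E$ independent uniform rules. Give each its own $p-1$ sample points, and insert $u$ at its distinguished index. Let $\Psi$ be their majority vote.

Let $\omega_t(u)$ be 2 raised to the number of the first $t$ rules that err at $u$. Let $\nu_t$ be the distribution proportional to $\omega_t\mu$. Since $1\le\omega_t\le2^t$, we have $\nu_t\le2^t\mu$. Conditional on the first $t$ stages, the next samples and rule thus achieve $\nu_t$-error at most $\frac14$ with probability at least $\frac12\cdot2^{-tp}\cdot2^{-p}$.

All $T$ stages succeed with probability at least $2^{-O(pT^2)}$. In that case, each stage multiplies $\mathbb E_\mu\omega_t$ by at most $\frac54$. Wherever the majority errs, $\omega_T\ge2^{T/2}$. Its error is therefore at most $(5/4)^T2^{-T/2}\le2^{-E}$. ∎

### B.2 Exact Probes

Fix an exact network of size $B$ and a guess $\gamma$ as in Section 4.1. Its recurrent layers use $S\le B^2$ bits. Rounds $1,\dots,L$ now correspond to the global layers.

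For an attention head, the reply to a query vector consists of the maximum score, the sum of the values attaining it, and their number. For a linear head, the reply is the product of the matrices. The consistency bit in round $L+1$ is treated as a $1\times1$ matrix. In each case, a map of complexity $B^{O(1)}$ merges the replies of adjacent segments.

Property $(*)$ holds with at most $Bm_j$ queries per round. Moreover, the following two maps have complexity $(Bm_j)^{O(1)}$:

- the map that takes the current states and consistency bit of block $j$, together with one round of replies, to those for the next round;
- the map that takes this data and a query to the block's reply.

Indeed, each is composed of $(Bm_j)^{O(1)}$ maps of complexity $B^{O(1)}$.

**Definition B.1 (Exact probe).** An exact probe of order $\ell$ and size $K$ starts from a constant vector $z_0$. In round $i$, it asks at most $K$ queries. Each is addressed to a fixed head and consists of fixed coordinates of $z_{i-1}$. A map $G_i$ of complexity at most $K$ computes $z_i$ from $z_{i-1}$ and the replies. The output is $z_\ell\in\{0,1\}$.

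For exact networks, we define $\beta_j(K)$ using exact probes. Again $\beta_1(K)=0$.

Consider an exact probe $P$ of order $\ell\ge1$ on $W_j$. As before, write $X=W_{j-1}$ and $A=A_j$. Let $u(X,A)$ consist of $z_{\ell-1}$ and the replies of block $j$ alone to the last round of queries.

**Lemma B.2 (The last round is piecewise simple).** *If $P$ has size $K\ge B$, there is a family $R_\theta$ of complexity at most $C=K^{O(1)}$, independent of $X$, with the following property. For every $X$, there are at most $2^C$ disjoint members of the family such that $P$ outputs 1 exactly when $u(X,A)$ lies in one of them.*

*Proof.* Consider one attention query, of dimension $d\le B$. The prefix $X$ has at most $2^B$ keys. Take the hyperplanes on which two distinct keys tie, together with the coordinate hyperplanes. They divide $\mathbb R^d$ into $2^{O(B^2)}$ relatively open pointed cones, which we call faces. The set of maximizing positions is constant on each face.

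Take the barycentric subdivision. That is, choose a vector in every nonzero face, and for every chain of such faces take the positive combinations of the chosen vectors. Together with $\{0\}$, these sets partition $\mathbb R^d$ and refine the faces. Chains have length at most $d$, so there are $2^{O(B^3)}$ parts. Allowing zero generators, each has the form
$$\{\lambda_1\rho_1+\cdots+\lambda_d\rho_d:\lambda_1,\dots,\lambda_d>0\}.$$

On one part, the reply of $X$ to a query $q$ is $(q\cdot k^*,v^*,n^*)$ for a fixed key $k^*$, sum $v^*$ and count $n^*$. For a linear head, the reply of $X$ is a fixed matrix.

Let $\theta$ list the generators and these constants for all the last-round queries. Let $R_\theta$ contain the vectors $u$ whose queries lie in the listed parts and for which $G_\ell$ returns 1 after merging the replies. This is an existential definition with $K^{O(1)}$ variables, and it does not mention $X$. For a given $X$, the choices of one part per attention query give $2^{O(KB^3)}$ disjoint members with the required property. ∎

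**Lemma B.3 (General layer removal).** *There is an absolute integer $c_0$ such that the following holds for both rounded and exact networks. Suppose $2\le j\le k$, $K\ge\max(B,k)$, and $N_{j-1}\ge K^{c_0}$. If $\beta_j(K)>2^{-K}$, then $\beta_{j-1}(K')>2^{-K'}$ for every $K'\ge(Km_j)^{c_0}$.*

*Proof.* For rounded networks, Lemma 4.2 gives
$$\beta_{j-1}(2K+2m_j)\ge2^{-2K-K^3}-2^{-N_{j-1}/(4k)},$$
which suffices.

For exact networks, take a heavy $\alpha$ and a probe $P$ with $|\mathbb E[\chi P]|>2^{-K}$, where $\chi=\chi_\alpha(y_j)$. With probability at least $2^{-K-1}$ over $X$, we have $|\mathbb E_A[\chi P]|\ge2^{-K-1}$. For each such $X$, Lemma B.2 gives a $\theta$ with
$$\big|\mathbb E_A\big[\chi\,\mathbb 1[u(X,A)\in R_\theta]\big]\big|\ge2^{-K-C-1}.$$

Apply Lemma B.1 with $E=K+C+2$, taking $\mu$ to be the distribution of $u(X,A)$. The distribution of $\Psi$ does not depend on $X$. We generate the samples from independent uniform matrices $A^1,\dots,A^q$, and write
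$$\psi(X,A)=\Psi\big(u(X,A);u(X,A^1),\dots,u(X,A^q)\big).$$
When the approximation succeeds, $|\mathbb E_A[\chi\psi]|\ge2^{-E}$. Hence
$$\mathbb E_{X,\Psi,A^1,\dots,A^q}\big(\mathbb E_A[\chi\psi]\big)^2\ge2^{-K-1-F-2E}=:2^{-J},$$
where $J=K^{O(1)}$. Expanding the square turns the left side into
$$\mathbb E_{\Psi,A^1,\dots,A^q,A,A'}\;\mathbb E_X\big[\chi_{\alpha'}(y_{j-1})\,\psi(X,A)\,\psi(X,A')\big],$$
with $\alpha'=(A+A')^\top\alpha$. For large $c_0$, Lemma 4.1 bounds the contribution of nonheavy $\alpha'$ by $2^{-J-1}$. So we can fix $\Psi$ and all $q+2$ matrices such that $\alpha'$ is heavy and the inner expectation is at least $2^{-J-1}$.

For each fixed matrix, the vector $u$ is computed from $X$ in $j-2$ rounds by simulating $P$ together with block $j$, as in Lemma 4.2. Run these $q+2$ simulations in parallel, and then apply $\Psi$ twice. Each resulting update has complexity $(Km_j)^{O(1)}$. Thus $\psi(X,A)\psi(X,A')$ is an exact probe of order $j-2$ and size $(Km_j)^{O(1)}$. Enlarging $c_0$ completes the proof. ∎

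*Proof of Theorem 5.1.* Let $a$ be the exponent in Definition 3.3. Put $k=L+2$ and $\Lambda=\max(B,S,k)$. For a sufficiently large integer $c_1$ depending only on $a$, define
$$K_k=\Lambda^{c_1},\qquad N_{j-1}=K_j^{c_0},\qquad K_{j-1}=K_j^{c_0(1+a(c_0+1))}$$
for $j=k,\dots,1$. With $N_k=1$, these numbers form a shape. Since $b\le K_j$, we have $m_j\le K_j^{a(c_0+1)}$, and so $K_{j-1}\ge(K_jm_j)^{c_0}$. Also, $(bN_0)^a\le\Lambda^{2^{O(L)}}$.

Suppose $n\ge(bN_0)^a$. The network is then correct on every encoded instance, so its correlation with the correct decision is 1. Split each $P_\gamma$ in (1) into the indicators of its values $1$ and $-1$. Each indicator is a probe of the appropriate kind, of order $k-1$ and size $(Bm_{k+1})^{O(1)}\le K_k$. One of them has correlation at least $2^{-S(k+1)-1}>2^{-K_k}$ in absolute value.

Fix its guess $\gamma$. Applying Lemma B.3 for $j=k,\dots,2$ gives $\beta_1(K_1)>0$, a contradiction.

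Therefore $n<\Lambda^{2^{O(L)}}$. For rounded networks, $\Lambda\le(L+B+S)^2$. For exact networks, $\Lambda\le B^2$. Both bounds follow. ∎
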